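\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\nt}[1]{\Vert #1\Vert_2}
\newcommand{\nf}[1]{\Vert #1\Vert_F}
\newcommand{\nd}[1]{\Vert #1\Vert_\diamond}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Dec}{Dec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Blind Calibration of Mixed Operators]{Blind Calibration of Mixed Operators from Random Sparse Signals}
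\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a sparse signal is encoded with one matrix and decoded with another, the reconstruction error contains a multiplicative term. The usual remedy is to calibrate the encoder on known signals. We prove that unknown signals do almost as well, for an arbitrary structure of the mismatch. Let the encoder lie in a known closed family, normalized to exclude rescaling of its columns. Suppose that $n$ \emph{known} random sparse signals determine it stably, with sufficiently small failure probability. Then $(1+\eta)n+\log(1/\xi)$ \emph{unknown} signals reduce the multiplicative term to any level $\xi\le 1/d$, where $d$ is the signal length. For affine families the algorithm runs in polynomial time, and without additive noise $(1+\eta)n+O(\log d)$ signals give exact recovery.

We assume that the signals have independent symmetric entries whose nonzero magnitudes are comparable. The restricted isometry constant, the mismatch, the signal density and the relative noise level must lie below a constant that does not depend on the dimensions. Applications include sensor crosstalk, errors in the entries of a pooling design, and general $k$-parameter families.
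\end{abstract}
\maketitle

\section{Introduction}

The aim of compressed sensing is to reconstruct a vector $x\in\R^d$ from measurements $y=Ax+e$, where $A\in\R^{m\times d}$, $m\le d$, and $e$ is noise. The vector is taken to be \emph{$s$-sparse}, meaning that $|\supp x|\le s$. We write $A_j$ for the $j$th column of $A$, $A_U$ for the columns indexed by a set $U$, and $w|_U$ for the vector $w$ with its entries outside $U$ set to zero. We also put $\nt{A}^{(s)}=\max_{|U|\le s}\nt{A_U}$.

\begin{definition}
The \emph{restricted isometry constant} (RIC) of order $s$ of a matrix $A$ is
$\delta_s(A)=\max_{|U|\le s}\nt{A_U^TA_U-I}$.
\end{definition}

Random sign matrices have a small RIC once $m\ge Cs\log(ed/s)$ \cite{BDDW}. For matrices with a small RIC, both Basis Pursuit \cite{CRT} and CoSaMP \cite{NT} recover every sparse signal with error $O(\nt e)$.

In practice the decoder has only a model $\Phi$ of the physical encoder $A$. Herman and Strohmer \cite{HS} studied such \emph{mixed operators} for Basis Pursuit, and Herman and Needell \cite{HN} did so for CoSaMP. For sparse signals the latter result is as follows.

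\begin{theorem}[Mixed operators \cite{HN}]\label{thm:HN}
Suppose that
\[
(1+\delta_{4s}(A))\big(1+\nt{A-\Phi}^{(4s)}/\nt{A}^{(4s)}\big)^2\le1.1 .
\]
If $x$ is $s$-sparse, then CoSaMP applied to $y=Ax+e$ with the matrix $\Phi$ returns $x^\sharp$ with
\[
\nt{x^\sharp-x}\le C\big(\nt{A-\Phi}^{(s)}\nt{Ax}+\nt e\big).
\]
\end{theorem}

The first term grows with the signal, so it puts a floor under the relative error. For one signal and an unrestricted encoder it cannot be avoided, since $Ax=\Phi x'$ when $A=\Phi+\Phi(x'-x)x^T/\nt x^2$. However, a device is used many times, and one usually knows what kind of error it makes. We therefore ask how many ordinary measurement vectors, of signals that are themselves unknown, are needed to remove the floor.

This problem, called blind calibration, has been analyzed one family of errors at a time. Unknown sensor gains were treated by convex optimization in \cite{GCD}, and guarantees for random sensing matrices were proved in \cite{LS15,LS18,CJ,LLB}. Errors in a pooling matrix are studied in \cite{BSSR}. For general affine families, Parker and Schniter \cite{PS} derived a message passing algorithm and tested it numerically.

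With no structure at all, the problem is local dictionary learning. Agarwal et al.\ \cite{AAJN} use $O(d^2)$ signals, sparsity $O(m^{1/6})$ and columnwise mismatch $O(s^{-2})$. Arora et al.\ \cite{AGMM} and Ruetz and Schnass \cite{RS} allow inverse logarithmic mismatch and draw fresh signals at every iteration. The replica calculation of Krzakala, M\'ezard and Zdeborov\'a \cite{KMZ} predicts that a number of signals proportional to $d$ is enough.

We prove a single theorem for all families. Under the assumptions of Section~2, it says that \emph{calibration with unknown signals needs hardly more signals than calibration with known ones}. As in Theorem~\ref{thm:HN}, the matrix is deterministic, the sparsity may be of the largest order that the RIC permits, and the mismatch may be a constant. We know of no earlier guarantee for a general family.

\section{Calibration of Mixed Operators}

The decoder is given $\Phi$, a closed set $\cC\subset\R^{m\times d}$ containing both $\Phi$ and $A$, and the vectors
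\[
y_i=Ax_i+e_i,\qquad \nt{e_i}\le\nu,\qquad i=1,\dots,N.
\]
The encoder and the noise vectors are fixed before the signals are drawn. The signals are independent copies of a random vector $x$ with independent, symmetric entries. Each entry is nonzero with probability $p$, and in that case its magnitude lies in $[1,L]$. Different entries may have different laws. We assume $1\le pd\le s/2$, so that $x$ is $s$-sparse except with probability $e^{-s/6}$.

For a small constant $\eps$ we require
\begin{equation}\label{small}
\delta_{2s}(\Phi)\le\eps,\qquad \nt{A-\Phi}^{(2s)}\le\eps,\qquad p\le\eps,\qquad \nu\le\eps\sqrt s .
\end{equation}
The data do not change if a column of $A$ is multiplied by a scalar and the matching signal entries are divided by it. We therefore require that the family fix these scales, up to a tolerance $\rho\ge0$:
\begin{equation}\label{gauge}
\nt{\diag(\Phi^T(B-A))}\le\eps\nf{B-A}+\rho\qquad\text{for all }B\in\cC .
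\end{equation}
Here $\diag$ of a matrix is the vector of its diagonal entries, and $\diag$ of a vector is the corresponding diagonal matrix. The left side of \eqref{gauge} vanishes if the members of $\cC$ are normalized so that
\begin{equation}\label{normal}
\langle\Phi_j,B_j-\Phi_j\rangle=0\qquad\text{for all }j.
\end{equation}

Restricted norms are hard to compute, so the algorithm uses instead
\[
\nd M=\max\Big(\max_j\nt{M_j},\ \sqrt p\,\nt M\Big).
\]
Splitting the columns into $\lceil d/s\rceil\le1/p$ blocks shows that $\nd M\le\nt M^{(s)}$.

\subsection{Calibration with Known Signals}

Our benchmark is a decoder that is told the signals.

\begin{definition}
A matrix $X\in\R^{d\times n}$ is \emph{calibrating} if
\begin{equation}\label{calib}
\nf{B-A}\le\frac{\Lambda}{\sqrt{np}}\,\nf{(B-A)X}+\rho\qquad\text{for all }B\in\cC .
\end{equation}
We say that \emph{$n$ known signals suffice}, with parameters $(\Lambda,\rho,q)$, if $X=[x_1,\dots,x_n]$ is calibrating with probability at least $1-q$.
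\end{definition}

The scale $\sqrt{np}$ is natural because $\E\nf{MX}^2$ lies between $np\nf M^2$ and $L^2np\nf M^2$. Condition \eqref{calib} expresses that stable calibration from known signals is possible. If it holds, least squares over $\cC$ finds $A$ from data $Y$ with error at most $2\Lambda\nf{Y-AX}/\sqrt{np}+\rho$. Conversely, suppose that some estimator has error at most $\Lambda\nf{Y-BX}/\sqrt{np}+\rho/2$ for every $Y$ and every encoder $B\in\cC$. Taking $Y=AX$ gives \eqref{calib}.

\subsection{Calibration with Unknown Signals}

Our main result concerns the algorithm \textsc{Calibrate} described below.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1]$ and $L,\Lambda\ge1$ there are constants $\eps,C>0$ with the following property. Assume \eqref{small} and \eqref{gauge}, and suppose that $n$ known signals suffice with parameters $(\Lambda,\rho,q)$. Let $0<\xi\le1/d$ and
\[
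N\ge(1+\eta)n+\log(1/\xi).
\]
Then there is an event $G$ with $\Prob(G^c)\le(17/\eta)\xi^{-\eta}q+Ne^{-s/6}$ such that the output of \textsc{Calibrate} satisfies
\begin{align*}
\E\big[\nt{x_i^\sharp-x_i}^2;G\big]^{1/2}&\le C(\nu+\sqrt p\,\rho)+\xi\qquad(i=1,\dots,N),\\
\E\big[\nf{A^\sharp-A}^2;G\big]^{1/2}&\le C(\nu/\sqrt p+\rho)+\xi .
\end{align*}
The algorithm makes at most $C\xi^{-\eta}$ constrained least-squares fits over $\cC$ and at most $C\xi^{-\eta}N$ calls to a polynomial-time decoder.
\end{theorem}

When $\rho=0$ the signal error is $O(\nu)+\xi$, so the multiplicative term of Theorem~\ref{thm:HN} has been replaced by $\xi$. The family need not be convex or smooth. If it is affine, each fit is a semidefinite program. As is usual for Basis Pursuit, we count such a program, or a geometrically convergent iteration, as a polynomial-time step and analyze its exact solution.

For affine families the term $\xi$ can also be removed.

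\begin{theorem}\label{thm:exact}
For every $\eta\in(0,1]$ and $L,\Lambda\ge1$ there is $\eps>0$ with the following property. Let $\cC=\Phi+\cE$ for a linear space $\cE$, and let $\nu=\rho=0$. Assume \eqref{small} and \eqref{gauge}, and suppose that $n\le d^2$ known signals suffice with parameters $(\Lambda,0,q)$. Let
\[
N=\lceil(1+\eta)n+8\log d\rceil .
\]
With probability at least $1-(136/\eta)d^\eta q-Ne^{-s/6}-2/d$, \textsc{Calibrate} finds in polynomial time the supports of all the signals, together with a point from which the Gauss--Newton method converges quadratically to $(A,x_1,\dots,x_N)$.
\end{theorem}

We call this \emph{exact recovery}. Once $A$ is known, CoSaMP decodes every further signal, random or not, with no multiplicative term.

To apply the theorems one only has to study the problem with known signals. Our first application uses nothing about the family beyond its size and its number of parameters.

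\begin{corollary}\label{cor:param}
There are $\eps,C>0$, depending only on $L$, such that the following holds. Assume \eqref{small}, and \eqref{gauge} with $\rho=0$. Suppose that $\nd{B-\Phi}\le\eps_0$ on $\cC$. Suppose also that $\cC$ is the image of a compact subset of the unit ball of $\R^k$ under a map that is $\eps_0d$-Lipschitz into the Frobenius norm. If $N\ge8\log d$, then there is an event $G$ with $\Prob(G^c)\le1/d+Ne^{-s/6}$ such that, for every $i$,
\[
\E\big[\nt{x_i^\sharp-x_i}^2;G\big]^{1/2}\le C\Big(\nu+\eps_0\sqrt{\frac{k\log(dN)}{N}}\Big)+\frac1{dN}.
\]
\end{corollary}

The corresponding term in Theorem~\ref{thm:HN} is of order $\eps_0\sqrt s$ when $pd\asymp s$. For particular families the floor disappears entirely.

\begin{corollary}\label{cor:examples}
There are $\eps,C>0$, depending only on $L$ and, in \textup{(c)}, on $\eta\in(0,1]$, such that the following holds. Assume \eqref{small}, with $\nu=0$, $p=s/(2d)$ and $s\ge C\log d$. In each case below, the stated number of unknown signals gives exact recovery with probability at least $1-3/d$.
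\begin{enumerate}
\item[(a)] \emph{Entry errors.} Each row of $\Phi$ has at most $r$ nonzero entries, and $A$ vanishes wherever $\Phi$ does and satisfies \eqref{normal}. Then $N=O(r+(d/s)\log d)$.
\item[(b)] \emph{Crosstalk.} We have $A=(I+F)\Phi$, where $\tr F=0$ and $F$ is supported on a known pattern with at most $r$ entries per row. Moreover $m\le d/(C\log d)$, and $\Phi$ has entries $\pm m^{-1/2}$ and avoids an exceptional fraction $1/d$ of such matrices. Then $N=O(r+\log d)$.
\item[(c)] \emph{No structure.} The encoder satisfies \eqref{normal}. Then $N=\lceil(1+\eta)d\rceil$.
\end{enumerate}
\end{corollary}

In particular, in the setting of (b), a small coupling among all $m$ sensors is removed by $O(m)$ signals, however large $d$ is.

The algorithm alternates between decoding and least squares, as does the method of optimal directions \cite{EAH}. Two difficulties arise.

First, an estimate $B$ of $A$ need not have a small RIC. We therefore run iterative thresholding \cite{BD} with $\Phi$, and apply the correction $B-\Phi$ through a nonlinear filter that makes it Lipschitz. Let $\tau$ be the continuous odd function that vanishes on $[0,1/4]$, is linear on $[1/4,1/2]$, and is the identity on $[1/2,\infty)$. It acts on vectors entrywise. It is $2$-Lipschitz, it satisfies $|\tau(t)|\le2(|t|-1/4)_+$, and it fixes every signal.

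\bigskip
\noindent\textsc{Filtered Thresholding}

\nopagebreak
\noindent\fbox{\parbox{0.96\textwidth}{
\textsc{Input:} Matrix $\Phi$, estimate $B$, measurement vector $y$

\textsc{Output:} Reconstruction $\Dec(B,y)$

\textsc{Procedure:}
\begin{description}
\item[Filter] Let $P$ be the Euclidean projection onto the convex set
$Q=\{v\in\R^d:\nt{(B-\Phi)\diag(v)}\le\sqrt\eps\}$.
Put $\Psi(v)=(B-\Phi)\,\tau(Pv)$.
\item[Iterate] Starting at $z=0$, repeat
$z\leftarrow\tau\big(z+\Phi^T(y-\Phi z-\Psi(z))\big)$.
Return the limit, or $0$ if there is none.
\end{description}}}
\bigskip

Second, we cannot afford fresh signals for each round, yet a signal should be decoded with an estimate that is independent of it. We apply cross-fitting \cite{CCD} recursively. The signals are divided into small folds, and an estimate is built from every collection of folds that omits only a few. Set
\begin{gather*}
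\kappa=\Big(\frac{\eta}{17}\Big)^{3/\eta},\qquad
T=\Big\lceil\frac{\eta\log(1/\xi)}{\log(17/\eta)}\Big\rceil,\\
b=\max\Big(1,\Big\lfloor\frac{\eta n}{T+1}\Big\rfloor\Big),\qquad
K=\lceil n/b\rceil+T .
\end{gather*}
A set $J\subset[K]=\{1,\dots,K\}$ has \emph{level} $t$ if $|J|=K-T+t$.

\bigskip
\noindent\textsc{Calibrate}

\nopagebreak
\noindent\fbox{\parbox{0.96\textwidth}{
\textsc{Input:} Matrix $\Phi$, family $\cC$, vectors $y_1,\dots,y_N$, parameters $p,\eps,n,\eta,\xi$

\textsc{Output:} Encoder $A^\sharp$ and signals $x_1^\sharp,\dots,x_N^\sharp$

\textsc{Procedure:}
\begin{description}
\item[Initialize] Split the first $bK$ indices into $K$ folds of size $b$. Write $J-i$ for $J$ with the fold of $i$, if any, removed. Put $B^J=\Phi$ for every $J$ of level $0$. For $t=1,\dots,T$ and every $J$ of level $t$, do the next two steps.
\item[Decode] Let $I_J$ be the first $n$ indices in the folds of $J$. For $i\in I_J$ put $z_i=\Dec(B^{J-i},y_i)$.
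\item[Fit] Let $B^J$ minimize $\sum_{i\in I_J}\nt{y_i-Bz_i}^2$ over $B\in\cC$, subject to $\nd{B-\Phi}\le\eps$ and $\nt{(B-\Phi)_{\supp z_i}}\le\eps$ for all $i\in I_J$.
\item[Finish] Put $A^\sharp=B^{[K]}$ and $x_i^\sharp=\Dec(B^{[K]-i},y_i)$.
\end{description}}}
\bigskip

Each feasible set is compact and contains $\Phi$. Ties are broken by a fixed measurable rule.

We turn to the analysis. The symbol $\lesssim$ hides factors that depend only on $L$. We always take $\eps$ small enough in terms of $\eta,L,\Lambda$. Since $d\ge1/p\ge1/\eps$, we may also take $d$ large.

Splitting $U$ into blocks of size at most $s$ gives $\nt{\Phi_U^T\Phi_U-I}\le\lceil|U|/s\rceil\eps$. Hence
\begin{equation}\label{blocks}
\nt{\Phi_U^T\Phi_U-I}\le6\eps\ \text{ and }\ \nt{\Phi_U}\le2\quad(|U|\le6s),
\qquad p\nt\Phi^2\le2\eps .
\end{equation}
Given the magnitudes of the entries of $x$, their signs are independent and uniform. Let $S=\supp x$, and let $S'\subset S$ be determined by $S$. Averaging over the signs removes cross terms, so every $d\times d$ matrix $M$ satisfies
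\begin{equation}\label{onsupport}
\E\nt{(M(x|_{S'}))|_S}^2\le L^2\sum_{j,l}M_{jl}^2\,\Prob(j,l\in S)
\le L^2\big(p^2\nf M^2+p\nt{\diag M}^2\big).
\end{equation}

The first lemma will show that the filter barely changes a random signal. Its proof uses the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in the randomized form of Cohen, Musco and Pachocki \cite{CMP}.

\begin{lemma}[Pruning a random support]\label{lem:prune}
Let $\Delta\in\R^{m\times d}$ and $\beta>0$. Let $S$ contain each index independently with probability $p\le1/4$. One can declare each index $j$ \emph{eligible} or not, using only $S\cap[j-1]$, so that the set $S'$ of eligible elements of $S$ satisfies
\[
\nt{\Delta_{S'}}^2\le\beta^2+2p\nt\Delta^2,\qquad \E|S\setminus S'|\le4p\nf\Delta^2/\beta^2 .
\]
\end{lemma}

\begin{proof}
Start with $R_0=\beta^2I$. Call $j$ eligible if $\omega=\Delta_j^TR_{j-1}^{-1}\Delta_j\le1/4$. In that case put $R_j=R_{j-1}+c\,\Delta_j\Delta_j^T$, where $c=2p-1$ if $j\in S$ and $c=2p$ otherwise. For ineligible $j$ put $R_j=R_{j-1}$.

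For eligible $j$ we have $1+c\omega\ge3/4$. So $R_j$ stays positive definite, and
\[
R_j^{-1}=R_{j-1}^{-1}-\frac{c}{1+c\omega}\,R_{j-1}^{-1}\Delta_j\Delta_j^TR_{j-1}^{-1}.
\]
Given the past, the mean of $c/(1+c\omega)$ is at least $2p(1-p)/(1+p/2)-4p/3\ge0$. Hence $\E R_j^{-1}\preceq\beta^{-2}I$ for all $j$. By Markov's inequality, $j$ is ineligible with probability at most $4\nt{\Delta_j}^2/\beta^2$. This event is independent of $\{j\in S\}$, which gives the second claim. The first follows from
$0\prec R_d\preceq\beta^2I+2p\Delta\Delta^T-\Delta_{S'}\Delta_{S'}^T$.
\end{proof}

Next we describe the decoder on a fixed signal. Let $x^{(j)}$ denote $x$ with its $j$th entry set to zero.

\begin{lemma}[Decoding a fixed signal]\label{lem:det}
Fix $B$ with $\nd{B-\Phi}\le\eps$, and fix $e$ with $\nt e\le\nu$. Let $x$ have support $S$ with $|S|\le s$, and nonzero magnitudes in $[1,L]$. Put
\[
\zeta=(A-\Phi)x-\Psi(x)+e .
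\]
On input $y=Ax+e$ the iteration converges geometrically to a vector $\hat x=\tau(x+w)$ with $|\supp\hat x\setminus S|\le s$, where $w=w(x)$ has these properties:
\begin{enumerate}
\item[(i)] $\nt{(w-\Phi^T\zeta)|_U}\le30\sqrt\eps\,\nt{\hat x-x}$ whenever $|U|\le3s$;
\item[(ii)] $|\{j:|w_j|\ge1/8\}|\lesssim\nt\zeta^2$;
\item[(iii)] if $j\in S$ and $\hat x_j=0$, then $|w(x^{(j)})_j|\ge1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $U=\supp\tau(Pv)$ the entries of $Pv$ exceed $1/4$ in magnitude. Since $Pv\in Q$, it follows that $\nt{(B-\Phi)_U}\le4\sqrt\eps$. On the union of two such sets the norm is at most $6\sqrt\eps$. As $\tau\circ P$ is $2$-Lipschitz, $\Psi$ is $12\sqrt\eps$-Lipschitz on all of $\R^d$. Also $\Psi(0)=0$, so $\nt\zeta\lesssim\sqrt{\eps s}$.

One step of the iteration is the map $\Gamma(z)=\tau(x+w_x(z))$, where
\[
w_x(z)=(I-\Phi^T\Phi)(z-x)+\Phi^T\big((A-\Phi)x-\Psi(z)+e\big).
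\]
Consider the closed set
\[
\mathcal Z_x=\{z:\ |\supp z\setminus S|\le s,\ \nt{z-x}\le L\sqrt s\},
\]
which contains $0$ and $x$. For $z,z'\in\mathcal Z_x$ and $|U|\le3s$, \eqref{blocks} gives
\begin{equation}\label{lip}
\nt{(w_x(z)-w_x(z'))|_U}\le(6\eps+24\sqrt\eps)\nt{z-z'}\le30\sqrt\eps\,\nt{z-z'}.
\end{equation}
Since $w_x(x)=\Phi^T\zeta$, we obtain
\begin{equation}\label{field}
\nt{w_x(z)|_U}\le30\sqrt\eps\,\nt{z-x}+2\nt\zeta<\sqrt s/8 .
\end{equation}
Thus fewer than $s$ entries of $w_x(z)$ reach $1/8$ in magnitude, and $|\supp\Gamma(z)\setminus S|<s$. With $U=S\cup\supp\Gamma(z)$ we also have $\nt{\Gamma(z)-x}\le2\nt{w_x(z)|_U}$. So $\Gamma$ maps $\mathcal Z_x$ into itself.

Two images of $\Gamma$ differ in at most $3s$ entries. By \eqref{lip}, $\Gamma$ is therefore a contraction with ratio $60\sqrt\eps\le1/2$. Let $\hat x$ be its fixed point and put $w=w_x(\hat x)$. Then (i) is a case of \eqref{lip}. From \eqref{field} we get $\nt{\hat x-x}\le8\nt\zeta$, and then $\nt{w|_U}\le4\nt\zeta$. Taking $U=\{j:|w_j|\ge1/8\}$ proves (ii).

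For (iii), let $j\in S$, write $w'=w(x^{(j)})$, and suppose that $|w'_j|<1/8$. The fixed point $z'=\tau(x^{(j)}+w')$ for the signal $x^{(j)}$ then has $z'_j=0$. Put $z=z'+x|_{\{j\}}$. Then $z\in\mathcal Z_x$, because $z-x=z'-x^{(j)}$. Moreover
\[
w_x(z)-w'=\Phi^T\big((A-\Phi)(x|_{\{j\}})-\Psi(z)+\Psi(z')\big),
\]
which has norm $\lesssim\sqrt\eps$ on any $3s$ entries. The vector $\tau(x+w')$ differs from $z$ only in entry $j$, and there by $w'_j$. Hence $\nt{\Gamma(z)-z}\le1/8+O(\sqrt\eps)\le1/4$. The contraction property gives $\nt{\hat x-z}\le1/2$. Since $|z_j|\ge1$, we conclude that $\hat x_j\ne0$.
\end{proof}

The next lemma is the main estimate. It says that only a small part of the error in $B$ passes into the decoded signal. It also bounds the number of missed entries with an extra factor $p$, which the least-squares step will need.

\begin{lemma}[Decoding a random signal]\label{lem:rand}
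Fix $B$ and $e$ as in Lemma~\ref{lem:det}. Put $\Delta=B-A$ and $D^2=p\nf\Delta^2$. Let $x$ be a random signal with support $S$, and let $\hat x=\Dec(B,Ax+e)$. Writing $\E'$ for $\E[\ \cdot\ ;|S|\le s]$, we have
\begin{align}
\E'\nt{\hat x-x}^2&\lesssim\eps D^2+p\nt{\diag(\Phi^T\Delta)}^2+\nu^2,\label{mse}\\
\E'|S\setminus\supp\hat x|&\lesssim p\,(D^2+\nu^2).\label{miss}
\end{align}
\end{lemma}

\begin{proof}
In this proof $x_l$ denotes the $l$th entry of $x$. Note that $\nd\Delta\le2\eps$.

\emph{The residual.} Apply Lemma~\ref{lem:prune} with $\beta=\sqrt\eps/(4L)$. Keep only the first $s$ elements of $S'$, which changes nothing when $|S|\le s$. Put $x'=x|_{S'}$. Then
\begin{equation}\label{pruned}
\nt{\Delta_{S'}}\le\frac{\sqrt\eps}{2L},\qquad
\E'|S\setminus S'|\lesssim\frac{D^2}{\eps},\qquad
\E\nt{\Delta x'}^2\le L^2D^2 .
\end{equation}
Since $L\nt{(B-\Phi)_{S'}}\le L\eps+\sqrt\eps/2\le\sqrt\eps$, we have $x'\in Q$. Therefore
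\[
\nt{x-\tau(Px)}\le2\nt{x-Px}\le2\nt{x-x'}\le2L|S\setminus S'|^{1/2}.
\]
Write $\zeta=-\Delta x'+\zeta'$, where
\[
\zeta'=-\Delta(x-x')+(B-\Phi)(x-\tau(Px))+e .
\]
The set $Q$ is invariant under sign changes of the coordinates. So both $x\mapsto x-x'$ and $x\mapsto x-\tau(Px)$ commute with sign changes. Averaging over the signs then removes the cross terms between columns in each of the first two summands of $\zeta'$. These columns have norm at most $2\eps$, so
\begin{equation}\label{resid}
\E'\nt{\zeta'}^2\lesssim\eps^2\,\E'|S\setminus S'|+\nu^2\lesssim\eps D^2+\nu^2,
\qquad \E'\nt\zeta^2\lesssim D^2+\nu^2 .
\end{equation}

\emph{Proof of \eqref{mse}.} Put $M=\Phi^T\Delta$ and $g=-Mx'$, and suppose that $|S|\le s$. The $j$th entry of $\hat x-x$ has magnitude at most $2|w_j|$ if $j\in S$, and at most $2(|w_j|-1/4)_+$ otherwise. Use Lemma~\ref{lem:det}(i) on $U=S\cup\supp\hat x$ to replace $w$ by $g$, and absorb the term $60\sqrt\eps\nt{\hat x-x}$. This gives
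\begin{equation}\label{split}
\nt{\hat x-x}^2\lesssim\nt{g|_S}^2+\sum_j(|g_j|-1/4)_+^2+\nt{\zeta'}^2 .
\end{equation}
By \eqref{onsupport} and \eqref{blocks}, $\E\nt{g|_S}^2\lesssim\eps D^2+p\nt{\diag M}^2$.

For the middle term we use the stopping argument of Hoffmann-J\o rgensen \cite{HJ}, with no restriction on $|S|$. Fix $j$. The partial sums of $g_j=-\sum_lM_{jl}x'_l$ form a martingale, because $x'_l$ is $x_l$ times an indicator determined by the earlier entries. The increments have magnitude at most $4L\eps\le1/8$. Their conditional variances sum to at most $L^2p\nt{\Delta^T\Phi_j}^2\lesssim\eps^2$.

Stop when a partial sum first reaches $1/8$ in magnitude. Its magnitude is then at most $1/4$. By L\'evy's inequality, applied to the signs with the magnitudes fixed, stopping occurs with probability at most $2\Prob(|g_j|\ge1/8)$. The rest of the sum has conditional second moment $\lesssim\eps^2$. Hence
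\[
\E(|g_j|-1/4)_+^2\lesssim\eps^2\,\Prob(|g_j|\ge1/8).
\]
By \eqref{pruned} we always have $\nt{g|_U}\le2\nt{\Delta x'}\le\sqrt{\eps s}$ for $|U|\le s$. So fewer than $s$ entries of $g$ reach $1/8$ in magnitude, and their number is at most $256\nt{\Delta x'}^2$. Thus $\sum_j\Prob(|g_j|\ge1/8)\lesssim D^2$, and the middle term of \eqref{split} has mean $\lesssim\eps^2D^2$. Together with \eqref{resid}, this proves \eqref{mse}.

\emph{Proof of \eqref{miss}.} The vector $x^{(j)}$ is independent of $x_j$, and it equals $x$ when $j\notin S$. By Lemma~\ref{lem:det}(iii),
\[
\Prob(j\in S,\ \hat x_j=0,\ |S|\le s)\le\frac p{1-p}\,\Prob\big(j\notin S,\ |S|\le s,\ |w(x)_j|\ge1/8\big).
\]
Sum over $j$, and apply Lemma~\ref{lem:det}(ii) and \eqref{resid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\kappa^T\le\xi^3$ and $T\le\log(1/\xi)$. The folds use
\[
bK\le n+b(T+1)-1\le(1+\eta)n+T\le N
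\]
signals. Since $b\ge\eta n/(2T+2)$, we have $K\le6T/\eta$. The number of sets of level at least $0$ is therefore at most
\[
(eK/T)^T\le(17/\eta)^T\le(17/\eta)\,\xi^{-\eta}.
\]
This gives the operation count.

Let $X^J$ be the matrix with columns $x_i$, $i\in I_J$. Let $G_J$ be the event that all signals in the folds of $J$ are $s$-sparse and that $X^{J'}$ is calibrating for every $J'\subset J$ of positive level. Let $G$ be the event that $G_{[K]}$ holds and all $N$ signals are $s$-sparse. A union bound gives the stated estimate of $\Prob(G^c)$. With $S_i=\supp x_i$, the construction ensures that for $i\in I_J$,
\begin{equation}\label{indep}
G_J\subset G_{J-i}\cap\{|S_i|\le s\},\qquad
(B^{J-i},G_{J-i})\text{ is independent of }x_i .
\end{equation}

Fix $J$ of level $t\ge1$ and work on $G_J$. All sums below run over $i\in I_J$. Put $\Delta=B^J-A$ and $h_i=z_i-x_i$. By Lemma~\ref{lem:det}, $|S_i\cup\supp z_i|\le2s$. So $A$ is feasible in the fit, and
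\[
\sum_i\nt{\Delta z_i}^2\le4\sum_i\nt{y_i-Az_i}^2\lesssim\sum_i\big(\nt{h_i}^2+\nu^2\big).
\]
The constraints give $\nt{\Delta_{\supp z_i}}\le2\eps$ and $\nt\Delta\le2\eps/\sqrt p$. Splitting $h_i$ into its parts on and off $\supp z_i$, we get
\[
\nt{\Delta h_i}\le2\eps\nt{h_i}+\frac{2\eps L}{\sqrt p}\,|S_i\setminus\supp z_i|^{1/2}.
\]
Since $\Delta x_i=\Delta z_i-\Delta h_i$, condition \eqref{calib} yields
\begin{equation}\label{fit}
p\nf\Delta^2\lesssim\frac{\Lambda^2}{n}\sum_i\Big(\nt{h_i}^2+\nu^2+\frac{\eps^2}{p}\,|S_i\setminus\supp z_i|\Big)+p\rho^2 .
\end{equation}

Let $a_t$ be the maximum of $\E[p\nf{B^J-A}^2;G_J]$ over sets of level $t$. By \eqref{indep} we may apply Lemma~\ref{lem:rand} to $x_i$, conditionally on the other signals. Using \eqref{gauge} for the diagonal term, we find
\begin{align}
\E[\nt{h_i}^2;G_J]&\lesssim\eps a_{t-1}+p\rho^2+\nu^2,\label{hi}\\
\E[|S_i\setminus\supp z_i|;G_J]&\lesssim p\,(a_{t-1}+\nu^2).\notag
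\end{align}
The factor $p$ in the second line cancels the factor $1/p$ in \eqref{fit}. Thus $a_t\lesssim\Lambda^2(\eps a_{t-1}+\nu^2+p\rho^2)$. For small $\eps$ this reads
\[
a_t\le\kappa a_{t-1}+C'(\nu^2+p\rho^2),
\]
with $C'$ depending only on $L$ and $\Lambda$. As $a_0\le pd$, we obtain $a_t\le\kappa^tpd+2C'(\nu^2+p\rho^2)$.

Since $\kappa^Td\le\xi^2$, the case $t=T$ is the bound for $A^\sharp$. Finally, $x_i^\sharp$ is decoded with an estimate of level $T-1$ or $T$ that is independent of $x_i$. The argument for \eqref{hi} bounds its mean square error on $G$ by $\kappa^Tpd+O(\nu^2+p\rho^2)$, which completes the proof.
\end{proof}

\subsection{Exact Calibration in Affine Families}

To converge without further signals, we need the linearized problem to be invertible in every direction at once. We deduce this from a linear version of the same recursion, which is used only in the proof.

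\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Run \textsc{Calibrate} with $\eta/8$ in place of $\eta$ and with $\xi=d^{-8}$. Keep the notation of the previous proof, and let $X=[x_1,\dots,x_N]$. Note that $N/n\le d$ and $N\le d^3$. By Theorem~\ref{thm:main} and Markov's inequality,
\begin{equation}\label{start}
\big(\nf{A^\sharp-A}^2+\nf{X^\sharp-X}^2\big)^{1/2}\le d^{-5}/2
\end{equation}
on $G$, outside an event of probability $8d^{-3}$. The support $\Omega$ of $X$ then consists of the entries where $X^\sharp$ exceeds $1/2$ in magnitude.

Let $\Pi_i$ be the orthogonal projection onto the range of $A_{S_i}$. For $E\in\cE$ put $\mathcal LE=((I-\Pi_i)Ex_i)_{i\le N}$. By \eqref{gauge} and \eqref{small}, $\nt{\diag(A^TE)}\le2\eps\nf E$. Also $p\nt A^2\lesssim\eps$. So for fixed $E\in\cE$, \eqref{onsupport} gives
\begin{equation}\label{proj}
\E\big[\nt{\Pi_iEx_i}^2;|S_i|\le s\big]\le4\,\E\nt{A_{S_i}^TEx_i}^2\lesssim\eps p\nf E^2 .
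\end{equation}

Let $\mathcal R_J$ be the pseudoinverse of the map $E\mapsto EX^J$ on $\cE$. On $G_J$ it is a left inverse, of norm at most $\Lambda/\sqrt{np}$. Define random linear maps $W_J:\cE\times\R^{m\times N}\to\cE$ as follows. At level $0$ put $W_J(E,u)=E$. At higher levels put
\[
W_J(E,u)=\mathcal R_J\Big(\big(u_i+\Pi_i\,W_{J-i}(E,u)\,x_i\big)_{i\in I_J}\Big).
\]
Write $W=W_{[K]}$. By induction on the level, on $G$ we have
\begin{equation}\label{ident}
W(E,\mathcal LE)=E\qquad\text{for all }E\in\cE .
\end{equation}

Now fix a deterministic pair $(E,u)$. Let $c_t$ be the maximum of $\E[p\nf{W_J(E,u)}^2;G_J]$ over sets of level $t$. The pair $(W_{J-i},G_{J-i})$ is independent of $x_i$. So for small $\eps$, \eqref{proj} gives $c_t\le\kappa c_{t-1}+2\Lambda^2\nf u^2/n$. Hence
\[
\E\big[\nf{W(E,u)}^2;G\big]\le d^{-24}\nf E^2+\frac{4\Lambda^2}{np}\nf u^2 .
\]
Summing over orthonormal bases bounds the Hilbert--Schmidt norms:
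\[
\E\big[\Vert W(\cdot,0)\Vert_{HS}^2;G\big]\le d^{-22},\qquad
\E\big[\Vert W(0,\cdot)\Vert_{HS}^2;G\big]\le\frac{4\Lambda^2mN}{np}\le4\Lambda^2d^3 .
\]
Thus on $G$, outside an event of probability $4d^{-22}+1/d$, these two maps have operator norms at most $1/2$ and $2\Lambda d^2$. Then \eqref{ident} implies that $\nf E\le4\Lambda d^2\nf{\mathcal LE}$ for all $E\in\cE$.

Consider the equation $BZ=AX$, with $B\in\cC$ and $Z$ supported on $\Omega$. Its derivative at $(A,X)$ is $\mathcal J(E,H)=EX+AH$. Applying $I-\Pi_i$ to column $i$ shows that $\nf{\mathcal LE}\le\nf{\mathcal J(E,H)}$. Moreover
\[
\nf H\le2\nf{AH}\le2\nf{\mathcal J(E,H)}+2Ld^2\nf E .
\]
So the least singular value of $\mathcal J$ is at least $d^{-5}$.

At a point with error $v=(E,H)$, the derivative $\mathcal J_v$ differs from $\mathcal J$ by at most $\nf v$ in operator norm. The residual there is $\mathcal J_vv-EH$. If $\nf v\le d^{-5}/2$, a Gauss--Newton step therefore replaces $v$ by $\mathcal J_v^\dagger(EH)$, which has norm at most $d^5\nf v^2$. By \eqref{start}, the method converges quadratically when started at $(A^\sharp,X^\sharp|_\Omega)$. The exceptional probabilities inside $G$ sum to at most $2/d$.
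\end{proof}

\subsection{Calibration in Particular Families}

It remains to check that known signals suffice in the two corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:param}]
Let $n=\lfloor N/2\rfloor$ and $X=[x_1,\dots,x_n]$. Fix $\Delta$ with $\nd\Delta\le2\eps_0$. Put $\lambda=(2L\eps_0)^{-2}$ and $u=\lambda np\nf\Delta^2$. We claim that
\begin{equation}\label{tail}
\Prob\big(\nf{\Delta X}\le\sqrt{np}\,\nf\Delta/6\big)\le2e^{-u/60}.
\end{equation}
This is trivial for $u<8$. Otherwise let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\R^m$. The Gaussian characteristic function and the symmetry of the entries give
\[
\E e^{-\lambda\nf{\Delta X}^2/2}
=\E_g\prod_{i,j}\E_X\cos\big(\sqrt\lambda\langle g_i,\Delta_j\rangle X_{ji}\big)\le\E_ge^{-f(g)^2},
\]
where $f\ge0$ is defined by
\[
f(g)^2=2\sum_{i,j}\E_X\sin^2\big(\sqrt\lambda\langle g_i,\Delta_j\rangle X_{ji}/2\big).
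\]
Here we used that each factor is at least $1-2p\ge0$.

The function $f$ is $1$-Lipschitz, since $\lambda L^2p\nt\Delta^2\le1$. Also $\lambda\nt{\Delta_j}^2X_{ji}^2\le1$, so
\[
\E f^2=\sum_{i,j}\E\big(1-e^{-\lambda\nt{\Delta_j}^2X_{ji}^2/2}\big)\ge3u/8 .
\]
The Poincar\'e inequality gives $\E f\ge\sqrt u/2$, and Gaussian concentration gives $\Prob(f\le\sqrt u/4)\le e^{-u/32}$. So $\E e^{-f^2}\le2e^{-u/32}$, and Markov's inequality proves \eqref{tail}.

The family $\cC$ contains a net of mesh $\eps_0/(dN)$ with at most $(3d^2N)^k$ points. Apply \eqref{tail} to $\Delta=B-A$ for each net point $B$ with $u\ge C_0k\log(dN)$, where $C_0$ is a large absolute constant. Outside an event of probability $q=(dN)^{-3}$, all net points then satisfy \eqref{calib} with $\Lambda=6$ and
\[
\rho\lesssim\eps_0\sqrt{k\log(dN)/(np)} .
\]
Since $\nf X\le Ld\sqrt{np}$, passing from the net to $\cC$ adds at most $7L\eps_0/N$ to $\rho$. Now apply Theorem~\ref{thm:main} with $\eta=1/2$ and $\xi=1/(dN)$.
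\end{proof}

For Corollary~\ref{cor:examples} we use a comparison theorem of Tropp \cite{Tr25}. Let $W_1,\dots,W_n$ be independent copies of a random positive semidefinite $r\times r$ matrix $W$ with finite second moments. Let $Z$ be the symmetric Gaussian matrix with mean $n\E W$ and with $\Var\tr(MZ)=n\E(\tr MW)^2$ for all symmetric $M$. The theorem states that for $t\ge0$,
\begin{equation}\label{tropp}
\Prob\Big(\lambda_{\min}\Big(\sum_iW_i\Big)\le\E\lambda_{\min}(Z)-t\Big)\le2re^{-t^2/(2\sigma^2)},
\end{equation}
where $\sigma^2=\max_{\nt v=1}\Var(v^TZv)$. The next lemma adapts his application to sparse matrices to our signal model.

\begin{lemma}\label{lem:subspace}
Let $V\in\R^{d\times r}$ have orthonormal columns, and suppose that its rows $v_j$ satisfy $\nt{v_j}^2\le\mu$. There is $C$, depending only on $L$, such that for $n\ge C(r+(1+\mu/p)\log d)$ the matrix $X=[x_1,\dots,x_n]$ satisfies $V^TXX^TV\succeq(np/4)I$ with probability at least $1-d^{-4}$.
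\end{lemma}

\begin{proof}
Take $W=V^Txx^TV$ and $\Sigma=\E W$, so that $pI\preceq\Sigma\preceq L^2pI$. Expanding the fourth moments gives
\[
\E(\tr MW)^2\le(\tr M\Sigma)^2+L^4p\sum_j(v_j^TMv_j)^2+2L^4p^2\nf M^2 .
\]
In particular $\sigma^2\le nL^4(3p^2+p\mu)$. The right side is the variance of $\tr(MZ')$ for
\[
Z'=\gamma_0\Sigma+L^2\sqrt p\sum_j\gamma_jv_jv_j^T+L^2p\,(\Theta+\Theta^T)/\sqrt2,
\]
where the $\gamma_j$ and the entries of the $r\times r$ matrix $\Theta$ are independent standard Gaussians.

Since $\sum_j(v_jv_j^T)^2\preceq\mu I$, the bound for matrix Gaussian series \cite{Tr12} gives $\E\nt{Z'}\lesssim p\sqrt r+\sqrt{p\mu\log d}$. The covariance of $Z$ is dominated by that of $\sqrt nZ'$. By Jensen's inequality,
$\E\lambda_{\min}(Z)\ge np-\sqrt n\,\E\nt{Z'}\ge np/2$.
Take $t=np/4$ in \eqref{tropp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In each case the stated linear conditions on $A$ define an affine family. We verify \eqref{gauge} and \eqref{calib} with $\rho=0$ and $q\le d^{-3}$, and then apply Theorem~\ref{thm:exact}.

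(a) Condition \eqref{gauge} follows from \eqref{normal}. Each row of $B-A$ lies in a fixed coordinate subspace of dimension at most $r$. Apply Lemma~\ref{lem:subspace} with $\mu=1$ to each of these $m$ subspaces. Summing over the rows gives \eqref{calib} with $\Lambda=2$.

(b) Let $\Phi$ be a random sign matrix. With probability $1-2e^{-cd}$ we have $\Phi\Phi^T\succeq(d/4m)I$; see \cite{Ver}. Each row of $F\Phi$ lies in the span of at most $r$ specified rows of $\Phi$. That span has $\mu\le(r/m)(4m/d)=4r/d$. Since $pd\ge\log d$, Lemma~\ref{lem:subspace} gives \eqref{calib} with $\Lambda=2$ and $n=O(r+\log d)$.

To check \eqref{gauge}, regard $\psi_j=\Phi_j\Phi_j^T-I/m$ as independent vectors in $\R^{m^2}$. They satisfy $\nf{\psi_j}\le1$ and $\E\langle\psi_j,F\rangle^2\le2\nf F^2/m^2$. By the matrix Chernoff inequality \cite{Tr12}, with probability $1-d^{-2}$ every $F$ of trace zero satisfies
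\[
\nt{\diag(\Phi^TF\Phi)}^2=\sum_j\langle\psi_j,F\rangle^2\lesssim\Big(\frac d{m^2}+\log d\Big)\nf F^2 .
\]
The right side is $\lesssim(1/m+m\log d/d)\nf{F\Phi}^2$. Since $2s\le m\le d/(C\log d)$, this gives \eqref{gauge} when $C$ is large.

(c) We use the following consequence of \cite[Theorem 2.10]{DZ}. Let $n=\lceil(1+\eta/4)d\rceil$, with $d$ large. Suppose that an $n\times d$ matrix has independent centered entries of variance $1/n$, bounded by $(C_\eta\log d)^{-1/2}$. Then its least singular value is at least $c_\eta>0$ with probability $1-d^{-3}$.

Apply this to $X^T$, after scaling each coordinate to have variance $1/n$. It gives $XX^T\succeq c_\eta^2npI$, which implies \eqref{calib} with $\Lambda=\max(1,1/c_\eta)$. Now use Theorem~\ref{thm:exact} with $\eta/4$ in place of $\eta$.
\end{proof}

\section{Discussion}

We first consider how far the number of signals could be lowered. A decoder that knows the signals may ignore them, so blind calibration is never the easier problem. In an affine family, even known signals determine $A$ only if $E\mapsto EX$ is injective on $\cE$. This forces $N\ge\dim\cE/m$. In Corollary~\ref{cor:examples}(a), every coordinate must also be active at least once if each column has two or more nonzero entries. For such patterns, with exactly $r$ entries per row, the bound in (a) is thus optimal up to a constant. The same holds in (b) when $r\ge\log d$. In (c) the leading constant is optimal, and the parameter count in \cite{KMZ} indicates that an excess of order $ds/m$ signals is needed.

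Some logarithmic loss is unavoidable in general. Take $\Phi=I$, let $R$ be the first half of the coordinates, and let $v$ be a unit vector that vanishes on $R$ and is constant off $R$. Put $\cE=\{\theta v^T:\supp\theta\subset R\}$. Condition \eqref{gauge} holds, and by Chebyshev's inequality a bounded number of known signals suffice with parameters $(2,0,1/10)$. Now let $N\le\log d/(2\log(1/p))$. With probability tending to one, some $j\in R$ is active in every signal. If $\one_j$ is the $j$th coordinate vector, then
\[
(A+t\one_jv^T)(X-t\one_jv^TX)=AX\qquad\text{for all }t .
\]
When the nonzero magnitudes lie strictly between $1$ and $L$, every small $t$ gives an admissible explanation of the data. We do not know whether the additive logarithm is still needed when $q$ is polynomially small.

We next consider the hypotheses. The normalization \eqref{normal} only selects a representative of the encoder. Imposing it rescales the columns of $A$ by factors $1+O(\eps)$, and after the data are doubled the signals obey our model with $4L$ in place of $L$. Symmetry can sometimes be arranged as well. If the entries are independent, identically distributed, bounded integers, as in a simple model of pooled genotyping, then differences of pairs of signals obey our model. This doubles the number of signals and roughly doubles $p$.

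Other restrictions are essential to our proof. It needs the lower bound on the nonzero magnitudes, so Gaussian coefficients are not covered. The encoder and the noise may not depend on the calibration signals. For a nonconvex family the fit may be expensive, and Theorem~\ref{thm:main} then bounds only the number of signals and of fits. Finally, we have not optimized $\eps$, and it is far below the mismatch of about five percent that is allowed in \cite{HN}.

Herman and Needell point out that stronger signals do not overcome multiplicative noise. Under the assumptions above, more signals do, and the decoder needs hardly more of them than it would if it were told what they are.

\end{document}
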